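# Beyond the variable ordering: Nearest-point refinement under quantifier-free real linear constraints with an optimal number of tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models for tabular data often violate known relations among the features. The Disjunctive Refinement Layer (DRL) of Stoian and Giunchiglia repairs every sample so that it satisfies given disjunctions of linear inequalities, but the repair is optimal only one feature at a time. We construct a layer that returns an exact Euclidean nearest admissible point for every real input. More generally, it is optimal for any prescribed ranking of groups of features, which includes the guarantee of DRL as a special case. For $n$ inequalities in $D$ features with $L$-bit coefficients, a forward pass consists of $O(D^2\log(2+n/D)+D\log L)$ sign tests of quadratic polynomials and one affine map. We prove that $\Omega(D^2\log(n/D))$ tests are necessary, even for approximate repair. On the same instances, DRL compiles $(n/D)^{\Omega(D^2)}$ constraints. Our main tool is a point-location procedure for polynomials in which the dimension of their linear span contributes only an additive term.

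## 1 Introduction

A synthetic record is of little use if it contradicts what is known about its domain. Such knowledge often consists of conditional rules on numerical features, so the admissible records form a non-convex and possibly disconnected set. Stoian and Giunchiglia (2025) showed how to compile these rules into a layer, DRL, placed on top of a generative model. Their Theorems 3.5 and 3.6 state that the output satisfies the constraints, and that each feature changes as little as possible once the earlier features in a chosen ordering have been fixed.

These theorems leave two difficulties. They give no bound on the work done for each sample. Moreover, the output may be much farther from the sample than necessary, whichever ordering is used.

**Example 1.** For $R>2$, consider
$$(x_1\ge1\ \vee\ x_1+x_2\ge R)\ \wedge\ (x_2\ge1\ \vee\ x_1+x_2\ge R).$$
The admissible point nearest to $(0,0)$ is $(1,1)$. Depending on the ordering, DRL returns $(0,R)$ or $(R,0)$.

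Pal and Li (2026) minimise the $\ell_1$ distance over all features jointly. To guarantee satisfaction, they solve a linear program for each sample, with one block for every term of a disjunctive normal form.

In this paper we introduce the Nearest Refinement Layer (NRL), which addresses both difficulties. It is compiled once, in singly exponential time. It then returns an exact nearest point in a single forward pass, at a cost polynomial in the number of features and logarithmic in the number of inequalities.

**Main contributions:** (i) We strengthen the optimality guarantee of DRL, for the same constraints, to any ranking of groups of features, and in particular to Euclidean distance. (ii) We achieve this with $O(D^2\log(2+n/D)+D\log L)$ deterministic tests. The best bound we know how to derive from published point-location results is $O(D^3\log^2D\,\log(2+n/D))$ tests in expectation. (iii) We prove a matching lower bound, which determines the worst-case number of tests up to a constant factor unless the coefficients have exponentially many bits.

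## 2 Problem Definition and Notation

A *constraint* is a disjunction of inequalities $\ell(x)\ge0$, with $\ell$ affine on $\mathbb R^D$. Let $\Pi$ be a finite set of constraints, with inequalities $\ell_1\ge0,\dots,\ell_n\ge0$. The set $\Omega(\Pi)$ of points satisfying all the constraints is a finite union of closed polyhedra. We call $\Pi$ *satisfiable* if this set is non-empty. We say that $\Pi$ has *$L$-bit coefficients*, where $L\ge2$, if all its coefficients are integers of absolute value at most $2^L$. Logarithms are in base two, and
$$\Lambda=\log(2+n/D).$$

A *ranking* is an ordered partition $I_1;\dots;I_m$ of the features. The *cost* of changing a sample $x$ into $y$ is the vector
$$\Delta(x,y)=(\Delta_1,\dots,\Delta_m),\qquad \Delta_k(x,y)=\sum_{i\in I_k}(y_i-x_i)^2 .$$
A point $y\in\Omega(\Pi)$ is *optimal* for $x$ if its cost is lexicographically least in $\Omega(\Pi)$. There are two extreme cases.

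- With a single group, $y$ is a Euclidean nearest point.
- With singleton groups, no admissible point agrees with $y$ before feature $i$ and is closer to $x$ in feature $i$. This is the guarantee of DRL.

A *decision tree* is a finite tree whose inner nodes branch on the sign ($-$, $0$ or $+$) of a polynomial in the input. These polynomials are its *tests*, and its *depth* is the largest number of tests on a path. A *decision layer* is a decision tree with tests of degree at most two and an affine map at each leaf. It applies the map at the leaf reached by the input. Outside a set of measure zero such a layer is locally affine, so gradients can be backpropagated through it.

## 3 Nearest Refinement Layer

We first reduce refinement to finding the signs of a family of quadratic polynomials. We then find these signs with few tests, and finally assemble the layer.

### 3.1 Single Subspace Case

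Call $J\subseteq\{1,\dots,n\}$ *independent* if the gradients of the $\ell_j$ with $j\in J$ are linearly independent. Put $A_J=\{y:\ell_j(y)=0\text{ for all }j\in J\}$. The following is a form of the usual active-set argument.

**Lemma 3.1.** *For independent $J$, the cost $\Delta(x,\cdot)$ has a unique lexicographic minimiser $\pi_J(x)$ on $A_J$, and $\pi_J$ is affine. If $\Pi$ has $L$-bit coefficients, those of $\pi_J$ are rationals with $\mathrm{poly}(D)L$ bits. If $\Pi$ is satisfiable, every $x$ has an optimal point, and each optimal point equals $\pi_J(x)$ for some independent $J$.*

The proof is in Appendix A. Let $F_\Pi$ consist of the non-zero polynomials among
$$\ell_j(\pi_J(x))\qquad\text{and}\qquad \Delta_k(x,\pi_J(x))-\Delta_k(x,\pi_{J'}(x)).$$
Their signs determine which candidates $\pi_J(x)$ are admissible and which admissible candidate is best. There are at most $\binom{n+D}{D}\le(e(1+n/D))^D$ independent sets, so $\log|F_\Pi|=O(D\Lambda)$.

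**Example 2 (Example 1, cont'd).** The choice between $(1,1)$ and the projection onto the line $x_1+x_2=R$ depends on the sign of $2(x_1-1)^2+2(x_2-1)^2-(x_1+x_2-R)^2$. The boundary is a parabola, although all the constraints are linear.

### 3.2 Sign Location

Let $F$ be a set of $N$ non-zero polynomials of degree at most $\delta$ in $D$ variables, where $\delta\ge1$. Let $V$ be their span and $s=\dim V\le N$. We add their negatives, so that $F=-F$.

Fix an integer $\kappa\ge2$ with the following property: whenever a member of $F$ is a combination of linearly independent members of $F$, the coefficients have absolute value at most $\kappa$. Such an integer exists because $F$ is finite. Let $\Gamma$ be the least power of two with $\Gamma\ge500s^2\kappa^2$, and set
$$c=\frac1{1000},\qquad \beta=\frac c{2s},\qquad \eta=\frac1{3000s^2},\qquad \varepsilon=\frac{\eta\beta^3}{48s^3},\qquad \theta=\Gamma^{-(s+2)} .$$

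A *spanner* of a finite family of vectors is a basis of its span, chosen from the family, in which every member has coefficients of absolute value at most $2$ (Awerbuch and Kleinberg, 2004). To find one, repeatedly exchange into the basis a vector with a larger coefficient. Each exchange more than doubles the absolute value of the determinant.

**Prototypes.** Here and in Appendices B–F, a *point* is a linear functional $z$ on $V$ that vanishes on no member of $F$. We write $h(z)$ for its value at $h$, and $\|\cdot\|$ for the maximum norm. A *view* $(G,w)$ consists of a non-empty set $G=-G\subseteq F$ and weights $w_f\in[\theta,1]$, for $f\in G$, that are powers of two. In this view, $z$ is described by the unit vector
$$\hat z=\frac{(f(z)/w_f)_{f\in G}}{\max_{g\in G}|g(z)|/w_g}.$$
A point $p$ is a *prototype* of $z$ if $\|\hat z-\hat p\|\le2\varepsilon$ in every view.

**Lemma 3.2.** *There are a point $\lambda$ and a finite set $S$ of points, with $\log|S|=O(D\log(2\delta N\log\kappa))$, such that the following holds. For every $x\in\mathbb R^D$ and all sufficiently small $t\ne0$, the functional $h\mapsto h(x)+t\,h(\lambda)$ is a point with a prototype in $S$.*

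The leading factor in this bound is $D$ rather than $s$. Our aim is therefore to make constant progress on $\log|S|$ with each test. Let $\mu$ be a probability distribution on $S$. We say that $h\in V$ *splits* $\mu$ if there are sets $S^+,S^-\subseteq S$, each of mass at least $c$, such that $\pm h(z)>0$ whenever $z$ has a prototype in $S^\pm$.

**Lemma 3.3.** *For every $\mu$ and every view, either some $h\in V$ splits $\mu$, or there is a set $C\subseteq S$ with $\mu(C)\ge0.99$ and $\|\hat p-\hat p'\|\le\eta$ for all $p,p'\in C$.*

We call such a set $C$ a *cluster*.

**Guesses.** A *guess on $G$* is a tuple $\gamma=(G,w,a,z^*)$. It consists of a view, an *anchor* $a\in G$ with $w_a=1$, and a point $z^*$ such that
$$\hat z^*_a\ge\tfrac14,\qquad |\hat z^*_f|\ge\tfrac14\ \text{ whenever }w_f>\theta. \tag{1}$$
Using the view of $\gamma$, define $\mathrm{Ball}(\gamma,i)=\{p\in S:\|\hat p-\hat z^*\|\le i\eta\}$.

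**Lemma 3.4.** *For every $\mu$ and every non-empty $G=-G\subseteq F$, either some $h\in V$ splits $\mu$, or there is a guess $\gamma$ on $G$ with $\mu(\mathrm{Ball}(\gamma,1))\ge0.99$.*

A guess cannot predict the signs of polynomials whose values are very small, so these are left to a further guess. The $s+2$ nested spaces
$$V_j=\mathrm{span}\{f\in G:w_f\le\Gamma^{-j}\},\qquad 1\le j\le s+2,$$
cannot all differ. Take the least $j$ with $V_j=V_{j+1}$, put $\sigma=\Gamma^{-j-1}$, and call $G'=G\cap V_j$ the *remainder* of $\gamma$. Then
$$V_j\text{ has a basis }B'\subseteq\{g\in G:w_g\le\sigma\},\qquad w_f>\Gamma\sigma>\theta\ \text{ for }f\in G\setminus G'. \tag{2}$$

Let $k=k(\gamma)=\dim\mathrm{span}\,G-\dim V_j$. Choose $b_1,\dots,b_k\in G$ so that the $b_i/w_{b_i}$ form a spanner of $\{f/w_f:f\in G\}$ modulo $V_j$. Let $v_i$ be a multiple of $\eta$ nearest to $\hat z^*_{b_i}/\hat z^*_a$. The *$i$-th check* of $\gamma$, and the *link* from $\gamma$ to a guess on $G'$ with anchor $a'$, are respectively
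$$\Big|\frac{b_i(z)}{w_{b_i}}-v_i\,a(z)\Big|<\frac{a(z)}{20s}\qquad\text{and}\qquad a'(z)<9s\kappa\sigma\,a(z).$$
A check takes two tests from $V$, and a link takes one.

**Lemma 3.5.** *(a) Every guess has $k(\gamma)\ge1$. A point with a prototype in $\mathrm{Ball}(\gamma,s+1)$ passes all the checks of $\gamma$ and every link from $\gamma$.*

*(b) Let $\gamma_1,\dots,\gamma_r$ be guesses on $G_1=F$, $G_2=G_1'$, …, $G_r=G_{r-1}'$, with $G_r'=\emptyset$. If $z$ passes all their checks and the links between consecutive guesses, then $\operatorname{sign}f(z)=\operatorname{sign}f(z_l^*)$ for every $l$ and every $f\in G_l\setminus G_l'$.*

The proofs of Lemmas 3.2–3.5 are in Appendices B–E.

A chain as in (b) has exactly $s$ checks. Starting it afresh after each failure would multiply the depth by $s$. Instead, we keep the passed checks on a stack, and each entry halves the weight of the prototypes close to its guess. A passed check then counts as progress, just as a failed one does.

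> **Algorithm 1: Locate a point $z$ that has a prototype in $S$.**
>
> Keep a stack of entries $(\gamma,i)$, initially empty. A discarded member of $S$ has weight $0$. Any other $p\in S$ has weight $2^{-\nu(p)}$, where $\nu(p)$ counts the stack entries $(\gamma,i)$ with $p\in\mathrm{Ball}(\gamma,i)$. Repeat the following round, with $\mu$ proportional to the current weights.
>
> 1. If the top entry $(\gamma,i)$ has $\mu(\mathrm{Ball}(\gamma,i))\le0.01$, pop it and end the round.
> 2. Prepare a new entry.
>    - If the stack is empty, apply Lemma 3.4 to $F$ to obtain $\gamma'$, and prepare $(\gamma',1)$.
>    - If the top is $(\gamma,i)$, first apply Lemma 3.3 to the view of $\gamma$. If $i<k(\gamma)$, prepare $(\gamma,i+1)$. Otherwise apply Lemma 3.4 to the remainder of $\gamma$ to obtain $\gamma'$, and prepare $(\gamma',1)$.
> 3. If any application in step 2 gives a splitting polynomial instead, test it. Discard a set $S^+$ or $S^-$ that the answer contradicts, and end the round.
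> 4. Perform the check named by the prepared entry, and the link if the entry starts a new guess above an old one. If a test fails, discard a ball of mass at least $0.99$ for which Lemma 3.5(a) guarantees success. Otherwise push the entry.
> 5. If the stack has $s$ entries, return the signs given by Lemma 3.5(b).

**Theorem 3.6.** *The signs of all members of $F$ at any $x\in\mathbb R^D$, including zero signs, are determined by a decision tree with tests in $V$ and depth*
$$O\big(s+D\log(2\delta N\log\kappa)\big).$$

The proof is in Appendix F.

### 3.3 General Case

We define NRL by applying Theorem 3.6 to $F_\Pi$. At each leaf we store a map $\pi_J$ that the signs at that leaf show to be admissible and best.

**Theorem 3.7 (Main theorem).** *Let $\Pi$ be finite and satisfiable, with real coefficients, and fix any ranking. For every $x\in\mathbb R^D$, the point $\mathrm{NRL}(x)$ satisfies $\Pi$ and is optimal for $x$. If $\Pi$ has $L$-bit coefficients and*
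$$T=D^2\log(2+n/D)+D\log L,$$
*then, with absolute implied constants:*

1. *NRL has depth $O(T)$, so a forward pass takes $O(D^2T)$ arithmetic operations;*
2. *NRL can be compiled deterministically in time $2^{O(T)}$, and its coefficients are rationals with $\mathrm{poly}(D,L)$ bits.*

The proof is in Appendix G, which also obtains the same bounds for the $\ell_1$ distance. For real coefficients, the depth bound holds with $\log\kappa$ in place of $L$.

Since $n$ enters only through a logarithm, integer features add little to the forward pass. The condition $x_i\in\{0,\dots,R\}$ takes $2R+2$ inequalities: the two bounds, and the constraints $x_i\le l\vee x_i\ge l+1$ for $0\le l<R$.

## 4 Worst-Case Analysis

We now ask whether fewer tests could suffice, and how much work DRL does for its weaker guarantee.

**Theorem 4.1.** *Let $D\ge4$, $n\ge100D$ and $\alpha\ge1$ be integers. There are a satisfiable $\Pi$ with at most $n$ occurrences of inequalities and $L=O(D\log(n/D)+\log\alpha)$, and an ordering of the features, such that:*

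1. *every decision layer that always returns an admissible point within $\alpha$ times the least Euclidean distance has depth $\Omega(D^2\log(n/D))$;*
2. *so does every decision layer that has the guarantees of DRL for this ordering;*
3. *for this ordering, DRL compiles $(n/D)^{\Omega(D^2)}$ constraints, even if all redundant ones are removed.*

The proof is in Appendix H. For $n\ge100D$ and $L\le(n/D)^D$ we have $T=O(D^2\log(n/D))$. Over this class of instances, the worst-case depth of nearest-point refinement is therefore
$$\Theta\big(D^2\log(n/D)\big).$$
Over the same class, the compilation time of NRL is polynomial in the worst-case size of DRL.

The table compares the work per sample. "Lifting" means applying hyperplane point location to $F_\Pi$ in the space of its $\Theta(D^2)$ monomials.

| Method | Optimality | Work per sample |
|---|---|---|
| DRL, as published | one ordering | $(n/D)^{\Omega(D^2)}$ constraints in the worst case |
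| Pal and Li (2026) | $\ell_1$ | a linear program, of exponential size in the worst case |
| Lifting with Ezra and Sharir (2019) | any ranking | $\tilde O(D^5\Lambda)$ tests |
| Lifting with Hopkins et al. (2020) | any ranking | $O(D^3\Lambda\log^2D)$ tests in expectation |
| **NRL** | any ranking, or $\ell_1$ | $O(D^2\Lambda+D\log L)$ tests |

The two lifted bounds do not depend on $L$. However, even a bound of $O(s\log N)$ for hyperplanes would give only $O(D^3\Lambda)$ by lifting. The further factor of $D$ is saved because $s$ is additive in Theorem 3.6.

## 5 Related Work

Our result draws on work about constrained neural networks and about point location.

**Neuro-symbolic AI.** Stoian et al. (2024) compile conjunctions of linear inequalities into a layer, and DRL extends this to disjunctions. MultiplexNet (Hoernle et al., 2022) enforces a formula in disjunctive normal form without seeking a nearest point. DisjunctiveNet (Pal and Li, 2026) is the closest work on joint optimality. It also allows coefficients that depend on the network's input, which we do not treat.

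**Point Location.** Storing one affine solution for each active set is standard in explicit predictive control (Bemporad et al., 2002). In that setting, Fuchs et al. (2013) lift quadratic cost comparisons so as to use a single search tree. Guyard et al. (2026) compile integer programs with varying linear costs into decision trees. Trees of polynomial depth for hyperplanes go back to Meyer auf der Heide (1984) and Meiser (1993). For polynomials, Agarwal et al. (2018) obtain logarithmic query time in fixed dimension. Grigoriev (2000) obtains depth logarithmic in the number of sign patterns, using tests of high degree.

Several ingredients of Section 3.2 come from earlier work. Counting surviving cells is the method of Fredman (1976), developed further by Chan and Zheng (2022). Weighted comparisons appear in Kane et al. (2018). Hopkins et al. (2020) use gaps between large and small values, followed by verification. The parameter $\kappa$ is the circuit imbalance of Dadush et al. (2020). The stack recalls the backtracking search of Feige et al. (1994), and the reweighting follows Littlestone and Warmuth (1994). Our contribution is to combine the dichotomy of Lemma 3.3 with weights tied to the stack, so that verification is paid for only once.

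## 6 Conclusions

Disjunctions of linear inequalities can be compiled into a layer that makes the smallest possible Euclidean correction, using an optimal number of quadratic tests in the worst case. The result is theoretical: the constants are large, the stored tree is exponential, and we report no experiments. We leave open whether the term $D\log L$ can be removed, and whether the arithmetic cost of $O(D^2)$ per test can be reduced.

## Appendix A. Proof of Lemma 3.1

Let $U_k$ be the space of directions of $A_J$ that vanish on $I_1,\dots,I_{k-1}$. On any translate of $U_k$, the function $\Delta_k(x,\cdot)$ is minimised exactly where
$$\sum_{i\in I_k}(y_i-x_i)u_i=0\qquad\text{for all }u\in U_k. \tag{3}$$
These minimisers form a translate of $U_{k+1}$. Since $U_{m+1}=\{0\}$, the lexicographic minimiser on $A_J$ is the unique $y\in A_J$ satisfying (3) for all $k$.

This is a linear system with a fixed matrix and a right-hand side affine in $x$, so $\pi_J$ is affine. Each $U_k$ is defined directly by the original gradients and by coordinate equations. Applying Cramer's rule once to find its basis, and once to solve the system, gives the bit bound.

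Coordinate projections of polyhedra are closed and convex. Hence $\Delta_1(x,\cdot)$ attains its minimum on each non-empty polyhedron of $\Omega(\Pi)$, and the minimisers are obtained by fixing the coordinates in $I_1$. The minimisers on $\Omega(\Pi)$ are thus again a non-empty finite union of polyhedra. Repeating for $I_2,\dots,I_m$ gives an optimal point.

Let $y$ be optimal, and let $J$ be a maximal independent set of indices with $\ell_j(y)=0$. Every $\ell_j$ vanishing at $y$ vanishes on $A_J$, and the others keep their signs near $y$. So a neighbourhood of $y$ in $A_J$ lies in $\Omega(\Pi)$. Moving along $u\in U_k$ does not change $\Delta_1,\dots,\Delta_{k-1}$, and optimality then gives (3). Therefore $y=\pi_J(x)$. ∎

## Appendix B. Proof of Lemma 3.2

Here and in Appendix C we use the following inequality for non-zero vectors:
$$\Big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u\|}. \tag{4}$$

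Let $j_0$ be least with $(1+\varepsilon)^{j_0}\ge1/(\varepsilon\theta)$, and put $\mathcal T=\{(1+\varepsilon)^j:|j|\le j_0\}$. Let $H$ consist of $F$ and all non-zero polynomials $f-\tau g$ with $f,g\in F$ and $\tau\in\mathcal T$. Since $s\le N$, we have $|H|\le(2N)^{O(1)}\log\kappa$. Choose a functional $\lambda$ that vanishes on no member of $H$.

Consider the polynomials $h(x)+t\,h(\lambda)$, for $h\in H$, in the $D+1$ variables $(x,t)$. For each realisable pattern of non-zero signs, choose one $(x,t)$ realising it and put the corresponding functional in $S$. By Warren (1968), $M\ge d$ polynomials of degree at most $\delta$ in $d$ variables have at most $(4e\delta M/d)^d$ such patterns. For $M<d$ there are at most $2^d$. Thus $|S|\le(4e\delta|H|)^{D+1}$, as required.

Fix $x$. For small $t\ne0$, the associated functional $z$ vanishes on no member of $H$, so some $p\in S$ has the same signs on $H$. Fix a view, and choose $g\in G$ with $|\hat z_g|=1$. For $f\in G$, put $r=|f(z)/g(z)|$ and $r'=|f(p)/g(p)|$. Then $r\le w_f/w_g\le1/\theta$.

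Since $F=-F$, the numbers $r$ and $r'$ compare in the same way with every member of $\mathcal T$. Either both are at most $\varepsilon\theta$, or both lie in one interval $[\tau,(1+\varepsilon)\tau)$. Hence $|r-r'|\le\varepsilon\max(r,\theta)$, and so $(w_g/w_f)|r-r'|\le\varepsilon$.

The values $f(z)$ and $f(p)$ have the same sign. It follows that $\hat z$ is within $\varepsilon$ of $\hat p/|\hat p_g|$, and (4) gives $\|\hat z-\hat p\|\le2\varepsilon$. ∎

## Appendix C. Proof of Lemma 3.3

Choose $B\subseteq G$ so that $\{b/w_b:b\in B\}$ is a spanner of $\{f/w_f:f\in G\}$. Let $Y\subseteq\mathbb R^G$ be the span of all vectors $\hat z$. Every $u\in Y$ satisfies $\|u\|\le2s\max_{b\in B}|u_b|$. For $\xi\in\mathbb R^B$, write
$$\langle\xi,u\rangle=\sum_{b\in B}\xi_bu_b,\qquad h_\xi=\sum_{b\in B}\xi_b\,b/w_b .$$
The sign of $h_\xi(z)$ is that of $\langle\xi,\hat z\rangle$. So $h_\xi$ splits $\mu$ whenever both events $\pm\langle\xi,\hat p\rangle>2\varepsilon\|\xi\|_1$ have mass at least $c$.

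Let $\Xi=(c\mathbb Z\cap[-1,1])^B$. For $u\in Y$ and uniform $\xi\in\Xi$,
$$\Pr\big[\,|\langle\xi,u\rangle|<\beta\|u\|\,\big]\le c. \tag{5}$$
This is trivial for $u=0$. Otherwise, fix all coordinates of $\xi$ except one with $|u_b|$ largest. The event confines $\xi_b$ to an open interval of length at most $2c$, which contains at most two of its $2001$ values.

By averaging (5), some $\xi_0\in\Xi$ has $\mu\{p:|\langle\xi_0,\hat p\rangle|<\beta\}\le c$. Since $\beta>2\varepsilon s$, either $h_{\xi_0}$ splits $\mu$ or, after changing the sign of $\xi_0$ if necessary, the set
$$E=\{p\in S:\langle\xi_0,\hat p\rangle\ge\beta\}$$
has mass at least $1-2c$. Assume the latter. For $p\in E$ put $\bar p=\hat p/\langle\xi_0,\hat p\rangle$, so that $1/s\le\|\bar p\|\le1/\beta$.

Fix $\xi\in\Xi$. Let $\alpha_-$ be least and $\alpha_+$ greatest such that the tails
$$\{p\in E:\langle\xi,\bar p\rangle\le\alpha_-\},\qquad \{p\in E:\langle\xi,\bar p\rangle\ge\alpha_+\}$$
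each have mass at least $c$. Then $|\alpha_\pm|\le s/\beta$, and the members of $E$ with $\langle\xi,\bar p\rangle\in[\alpha_-,\alpha_+]$ have mass at least $1-4c$.

Suppose that $\alpha_+-\alpha_->12\varepsilon s^2/\beta^2$. Choose a multiple $\alpha_0$ of $\varepsilon$ in the middle third of this interval, and put $\xi'=\xi-\alpha_0\xi_0$. Then $\|\xi'\|_1\le2s^2/\beta$. The quantity
$$\langle\xi',\hat p\rangle=\langle\xi_0,\hat p\rangle\big(\langle\xi,\bar p\rangle-\alpha_0\big)$$
has opposite signs on the two tails, and its absolute value there exceeds $4\varepsilon s^2/\beta\ge2\varepsilon\|\xi'\|_1$. So $h_{\xi'}$ splits $\mu$.

It remains to treat the case where this happens for no $\xi\in\Xi$. Draw $p,p'$ from $\mu$ and $\xi$ from $\Xi$, independently. By (5), with probability at least $1-9c$ both $p$ and $p'$ lie in $E$ and
$$\beta\|\bar p-\bar p'\|\le|\langle\xi,\bar p-\bar p'\rangle|\le12\varepsilon s^2/\beta^2 .$$
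Then (4) gives $\|\hat p-\hat p'\|\le24\varepsilon s^3/\beta^3=\eta/2$. Hence, for some fixed $p'$, the set $C=\{p:\|\hat p-\hat p'\|\le\eta/2\}$ has mass at least $1-9c\ge0.99$. ∎

## Appendix D. Proof of Lemma 3.4

We apply Lemma 3.3 twice, and may assume that it gives a cluster both times.

First give $G$ unit weights, and let $C_0$ be the cluster. Since $G=-G$, some $a\in G$ has $\hat p_a=1$ for a member $p$ of $C_0$. Throughout $C_0$ we then have $a(p)>0$ and $|f(p)|\le2a(p)$ for all $f\in G$.

Let $m_f$ be a median of $|f(p)/a(p)|$ under $\mu$. Thus $0<m_f\le2$ and $m_a=1$. Let $w_f$ be the largest power of two not exceeding $\min(m_f,1)$, raised to $\theta$ if it is smaller. Then $w_a=1$ and $m_f\le2w_f$. Moreover, $w_f\le m_f$ whenever $w_f>\theta$.

Let $C$ be a cluster for $(G,w)$, and take $z^*\in C\cap C_0$. Then $\hat z^*_a>0$. The set $C$ meets every set of mass at least $1/2$. So for each $f$, some $p\in C$ has $|\hat p_f|\le2|\hat p_a|$, which gives
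$$|\hat z_f^*|\le2\hat z_a^*+3\eta .$$
Choosing $f$ with $|\hat z^*_f|=1$ yields $\hat z^*_a\ge(1-3\eta)/2$. If $w_f>\theta$, some $p\in C$ also has $|\hat p_f|\ge|\hat p_a|$. Hence $|\hat z^*_f|\ge\hat z^*_a-2\eta\ge1/4$. This proves (1), and $C\subseteq\mathrm{Ball}(\gamma,1)$. ∎

## Appendix E. Proof of Lemma 3.5

**(a)** Put $\rho=1/(1000s)$. A point $z$ as in the statement has $\|\hat z-\hat z^*\|\le(s+1)\eta+2\varepsilon\le\rho$. In particular $\hat z_a\ge1/8$. By (1) we have $|v_i|\le4$, so
$$|\hat z_{b_i}-v_i\hat z_a|\le\eta+5\rho\le6\rho<\frac1{160s}\le\frac{\hat z_a}{20s}.$$
This is the $i$-th check.

Also, $|g(z)|\le8w_g\,a(z)$ for all $g\in G$. Expanding $a'\in G'$ in the basis $B'$ of (2) gives $|a'(z)|\le8s\kappa\sigma\,a(z)$, so every link is passed. The same estimate holds at $z^*$. Since $8s\kappa\sigma<1$, it shows that $a\notin G'$, and hence $k\ge1$.

**(b)** We use downward induction on $l$, and prove in addition that $|f(z)|\le5a_l(z)$ for all $f\in G_l$. We drop the index $l$. The first check gives $a(z)>0$. If $G'\neq\emptyset$, the induction hypothesis and the link give
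$$|g(z)|\le45s\kappa\sigma\,a(z)\le5a(z)\qquad(g\in G').$$

Define the linear functional $e(h)=h(z)/a(z)-h(z^*)/a(z^*)$. For $g\in B'$ we have $|g(z^*)|\le4\sigma a(z^*)$, and so $|e(g)|\le49s\kappa\sigma$. The checks give $|e(b_i)|/w_{b_i}\le1/(20s)+\eta$.

Let $f\in G\setminus G'$. The set $\{b_1,\dots,b_k\}\cup B'$ is a basis of $\mathrm{span}\,G$ contained in $F$. Therefore
$$\frac f{w_f}=\sum_{i=1}^k\zeta_i\frac{b_i}{w_{b_i}}+\frac1{w_f}\sum_{g\in B'}\zeta_g\,g,\qquad|\zeta_i|\le2,\quad|\zeta_g|\le\kappa .$$
Using $w_f>\Gamma\sigma$, we obtain
$$\frac{|e(f)|}{w_f}\le\frac1{10}+2s\eta+\frac{49s^2\kappa^2}{\Gamma}<\frac14 .$$
By (1) and (2), the number $|f(z^*)|/(w_f\,a(z^*))$ lies in $[1/4,4]$. Thus $f(z)$ has the sign of $f(z^*)$, and $|f(z)|\le5w_f\,a(z)\le5a(z)$. ∎

## Appendix F. Proof of Theorem 3.6

First let $z$ be a point with a prototype $p_0\in S$.

*Step 4 is well defined.* Suppose it is reached with top entry $(\gamma,i)$. Then $\mathrm{Ball}(\gamma,i)$ has mass greater than $0.01$, so it meets the cluster found in step 2. That cluster lies in $\mathrm{Ball}(\gamma,i+1)$, which therefore has mass at least $0.99$. Since $i\le s$, Lemma 3.5(a) applies to this ball, and covers the next check of $\gamma$ or the link from it. For a new guess $\gamma'$, the ball $\mathrm{Ball}(\gamma',1)$ has mass at least $0.99$ and covers its first check. In every case, the ball of the prepared entry has mass at least $0.99$.

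*The answer is correct.* The stack always has the form
$$(\gamma_1,1),\dots,(\gamma_1,k(\gamma_1)),(\gamma_2,1),\dots,$$
where $\gamma_1$ is a guess on $F$ and each later guess is on the remainder of the preceding one. All checks and links recorded on it have been passed. Passing from $\gamma_l$ to its remainder lowers the dimension by $k(\gamma_l)$. So the height is at most $s$, with equality exactly when all checks of the last guess are recorded and its remainder is empty. Lemma 3.5(b) then gives every sign.

*There are few tests.* Let $W$ be the total weight, initially $|S|$. The prototype $p_0$ is never discarded, so $W\ge2^{-s}$ throughout. A round multiplies $W$ by at most the following factor.

| Round | Split | Failed check or link | Push | Pop |
|---|---|---|---|---|
| Factor | $1-c$ | $0.01$ | $0.505$ | $1.01$ |

Indeed, a push halves the weight of a set of mass at least $0.99$, and a pop doubles the weight of a set of mass at most $0.01$. Each pop is matched with an earlier push, and $0.505\cdot1.01<1-c$. After $u$ rounds other than pops, we therefore have
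$$2^{-s}\le W\le|S|(1-c)^u .$$
Hence $u=O(s+\log|S|)$. A pop uses no test, and any other round uses at most three.

Unfold the algorithm over all answers, stopping a branch if $W<2^{-s}$. This gives a finite tree of depth $O(s+\log|S|)$ that is correct for every point with a prototype in $S$.

*Arbitrary inputs.* Given $x$, run the tree on the two functionals $h\mapsto h(x)\pm t\,h(\lambda)$. Choose $t>0$ small enough for Lemma 3.2, and small enough that no test with $h(x)\ne0$ changes sign. The answer to a test is then the sign of $h(x)$ if this is non-zero, and the known sign of $\pm h(\lambda)$ otherwise. One test at $x$ supplies it, without knowledge of $t$.

For $f\in F$, the two runs disagree exactly when $f(x)=0$. Otherwise both return the sign of $f(x)$. The depth has at most doubled, and Lemma 3.2 gives the stated bound. ∎

## Appendix G. Proof of Theorem 3.7

*Satisfaction and optimality.* Both follow from Lemma 3.1 and Theorem 3.6. Leaves that no input reaches may carry any map. All tests lie in the span of $F_\Pi$, so they have degree at most two.

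*Depth.* We have $s\le\binom{D+2}2$ and $\log N=O(D\Lambda)$. For $L$-bit coefficients, multiply each member of $F_\Pi$ by a positive integer to clear its denominators. The resulting coefficients have $\mathrm{poly}(D)L$ bits. By Cramer's rule we may take $\log\kappa\le\mathrm{poly}(D)L$. Theorem 3.6 then gives depth
$$O\big(D^2+D^2\Lambda+D\log(DL)\big)=O(T).$$
Each test, and the final affine map, takes $O(D^2)$ operations.

*Compilation.* The family $H$ of Appendix B can be listed in time $2^{O(T)}$, and its coefficients have $\mathrm{poly}(D,L)$ bits. To obtain $\lambda$, assign to the monomials the successive powers of a sufficiently large integer with $\mathrm{poly}(D,L)$ bits.

Given $M$ integer polynomials of degree at most two in $d$ variables, with $\tau$-bit coefficients, one can compute a rational point for each realisable pattern of non-zero signs in time $(2M)^{O(d)}\tau^{O(1)}$. This is the sampling algorithm of Basu et al. (1996), with its algebraic points rounded to $\tau2^{O(d)}$ bits. It produces $S$ in time $2^{O(T)}$.

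Appendices C and D are constructive. A round scans $F$, pairs from $S$, and the grid $\Xi$, which has at most $2001^s$ members. Each spanner needs only $\mathrm{poly}(D,L)$ exchanges, because the non-zero determinants involved have that many bits. So a round takes time $2^{O(T)}$, and so does the whole tree, which has $3^{O(T)}$ nodes.

The coefficients of a test are formed from those of at most $s+1$ members of $F$, powers of two in $[\theta,1]$, the integer $\kappa$, and rationals with $O(\log(2s))$ bits. They therefore have $\mathrm{poly}(D,L)$ bits. The leaf maps do too, by Lemma 3.1. ∎

*The $\ell_1$ distance.* Let $y$ be the lexicographically largest $\ell_1$-nearest admissible point. The equations $\ell_j(y)=0$ and $y_i=x_i$ that hold at $y$ have rank $D$. Otherwise they would hold along a line through $y$. Near $y$ this line would be admissible, with affine and hence constant distance, contradicting the choice of $y$.

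Thus $y=\phi(x)$ for one of at most $\binom{n+D}D$ affine maps $\phi$. The best admissible candidate is determined by the signs of the $\ell_j(\phi(x))$, the coordinates of $\phi(x)-x$, and the forms
$$\omega\cdot(\phi(x)-x)-\omega'\cdot(\phi'(x)-x),\qquad\omega,\omega'\in\{\pm1\}^D .$$
Again $\log N=O(D\Lambda)$, and the proof above applies unchanged.

## Appendix H. Proof of Theorem 4.1

Put $k=\lfloor(D-1)/3\rfloor$, $q=\lfloor n/D\rfloor$, $Q=q^k$ and $K=2\alpha kq$. Order the features as
$$x_1,\dots,x_k,\ t,\ u_1,\dots,u_k,\ v_1,\dots,v_k,$$
followed by any remaining features, which are unconstrained. Write $g(u)=4\alpha K\sum_iq^{i-1}u_i$. Let $\Pi$ consist of:

- $Ku_i\ge0$, $\ Ku_i\le q-1$, and $(Ku_i\le l\vee Ku_i\ge l+1)$, for all $i$ and $0\le l\le q-2$;
- $(v_j\le0\vee x_j\ge g(u))$ and $(v_j\le0\vee x_j\le g(u))$, for all $j$;
- $(t\ge1\vee Kv_1\ge1\vee\dots\vee Kv_k\ge1)$.

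There are $2qk+5k+1\le n$ occurrences of inequalities, and the coefficients have the stated size.

The first group makes each $Ku_i$ a digit in base $q$, so $g(u)$ ranges over $A=4\alpha\{0,\dots,Q-1\}$. Let $\mathcal G=\{x\in\mathbb R^k:x_j\in A\text{ for some }j\}$. The projection of $\Omega(\Pi)$ onto the first $k+1$ features is
$$\{(x,t):t\ge1\ \text{ or }\ x\in\mathcal G\}. \tag{6}$$
The complement of $\mathcal G$ has $(Q-1)^k$ bounded components, which are cubes. We call their midpoints *centres*.

**Parts 1 and 2.** Consider samples $(x,0,\dots,0)$, and a layer as in part 1.

- If $x\in\mathcal G$, there is an admissible point at distance at most $kq/K=1/(2\alpha)$. The output is therefore within distance $1/2$, and has $t<1$.
- If $x$ is a centre, then $(x,1,0,\dots,0)$ is admissible, so the output is within distance $\alpha$. Since $\mathcal G$ is at distance $2\alpha$ from $x$, the output has $t\ge1$ by (6).

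A layer as in part 2 leaves $x$ unchanged, by (6). It returns $t=0$ in the first case and $t=1$ in the second.

Let either layer have depth $d$. At each leaf, add the affine test that compares the output feature $t$ with $1$. In the resulting tree on $\mathbb R^k$, no leaf is reached both by a centre and by a point of $\mathcal G$. Each connected component of a leaf's region thus contains at most one centre.

A subset of $\mathbb R^k$ defined by equations and at most $r$ strict or weak inequalities, all of degree at most two, has at most $2\cdot3^{k+r-1}$ components (Ben-Or, 1983). Hence
$$(Q-1)^k\le3^{d+1}\cdot2\cdot3^{k+d}\le3^{2d+3k}.$$
Since $Q-1\ge(q-1)^k$ and $q\ge100$, we obtain
$$2d\ge k^2\big(\log_3(q-1)-3\big)=\Omega(D^2\log(n/D)).$$

**Part 3.** By Lemmas 3.2 and 3.3 of Stoian and Giunchiglia (2025), the compiled set $\Pi_{k+1}$ defines exactly the projection (6). For each centre $x$, the point $(x,0)$ therefore violates one of its constraints.

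The points violating a given constraint form a convex set. The segment between two distinct centres, at $t=0$, meets $\mathcal G\times\{0\}$, where no constraint is violated. So distinct centres need distinct constraints, and
$$|\Pi_{k+1}|\ge(Q-1)^k=(n/D)^{\Omega(D^2)}.\qquad∎$$
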